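# A Short Proof of the Nearest-versus-Best Theorem for Kronecker Preconditioners

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kronecker matrix nearest to a positive-definite matrix in the affine-invariant distance is not always its best Kronecker preconditioner. Li proved that it is best exactly when the two extreme eigenspaces of the relative matrix carry density matrices with equal tensor marginals. We give a short, self-contained proof. The criterion follows from one chain of inequalities for a largest eigenvalue, obtained from the scalar Jensen inequality. One end of the chain gives global optimality, and the other gives descent, whatever the eigenvalue multiplicities. No majorization, subdifferential calculus, or theory of Hadamard manifolds is needed. We also recover the unique projection, the two-level guarantee, the $2\times3$ separation, and the exact descent slope. For $2\times2$ factors, a single involution replaces the reduction to a Bell basis.

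**Key words.** Kronecker product, optimal preconditioning, affine-invariant distance, partial trace, Jensen inequality

**MSC codes.** 15A18, 15A42, 65F08, 65F35

## 1. Introduction

A structured preconditioner for a positive-definite matrix $H$ can be chosen by fitting $H$ or by minimizing the condition number that remains. For $G\succ0$, the two objectives are

$$
d_{\mathrm{AI}}(H,G)=\bigl\|\log(G^{-1/2}HG^{-1/2})\bigr\|_F,
\qquad
\kappa(G^{-1}H)=\frac{\lambda_{\max}(G^{-1}H)}{\lambda_{\min}(G^{-1}H)}.
$$

The central theorem of Li [9, Theorem 5.10] decides when the Kronecker matrix $G=B\otimes A$ that minimizes the first also minimizes the second. It is derived there from a general theory of nonsmooth, geodesically convex spectral functions. This paper proves it directly.

The idea is as follows. After a congruence, the candidate preconditioner is the identity and $H$ becomes a matrix $S$. Let $u$ and $v$ be unit eigenvectors for the largest and smallest eigenvalues of $S$. Every competitor $G=e^X$ satisfies

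$$
\frac{\kappa(G^{-1}S)}{\kappa(S)}
\ \ge\ (u^\top G^{-1}u)(v^\top Gv)
\ \ge\ \exp\bigl(v^\top Xv-u^\top Xu\bigr).
\tag{1.1}
$$

If $G$ is a Kronecker product, then $X$ is a Kronecker sum, so the last exponent depends only on the marginals of $uu^\top$ and $vv^\top$. Equal marginals therefore give global optimality at once. Jensen's inequality, applied to the eigenvectors of the perturbed problem, shows that the best bound of this form is exact to first order. That gives the converse.

**Contributions.** The theorem and its corollaries are Li's. We simplify their proofs in three places.

1. Both directions of the marginal criterion, and the exact descent slope, come from one elementary lemma.
2. Existence, uniqueness, and the normal equations of the projection are read off from one classical calculation, which we include.
3. The $2\times2$ case follows from a commutation relation and needs no normal form.

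**Organization.** Section 2 credits earlier work and compares the proofs. Section 3 states two lemmas, and Section 4 states the Kronecker results. Section 5 discusses scope. All proofs are in Appendix A.

## 2. Related Work

**The Kronecker criterion.** To our knowledge, the only earlier proof is that of [9]. Geodesic convexity of the log condition number under group actions is due to Doğan, Ergür, and Tsigaridas [6]. We keep three things from [9]: the separating example, the observation behind the two-level case, and the use of a minimum-norm element as a descent direction. The table lists what is replaced.

| Step | Route in [9] | Route here |
|---|---|---|
| Equal marginals imply optimality | Geodesic convexity, through geometric means, exterior powers, and log-majorization (Theorem 3.3) | Left half of (A.2) |
| Converse and descent slope | Spectral subdifferentials, their pullback through the logarithm, and a Fermat rule on a submanifold (Lemma 3.5, Theorem 3.6) | Right half of (A.2) |
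| Projection | Closedness, total geodesy, and projection in a Hadamard manifold (Lemma 5.8, Theorem 5.9) | Two derivatives of a function of one real variable |
| $2\times2$ factors | Singular value decomposition, lifting to local rotations, and the Bell basis (Corollary 5.11) | One commuting involution |

**Scaling and extreme eigenvectors.** The closest classical argument is that of Forsythe and Straus [7], who test best conditioning by Rayleigh quotients at extreme eigenvectors. That test gives the factor $v^\top Gv/u^\top Gu$, which equal marginals do not determine. The product in (1.1) lets us pass from $G$ to $\log G$. Density matrices on extreme eigenspaces also characterize best spectral-norm approximation from a linear space of Hermitian matrices [1, 3].

The form of Jensen's inequality used here is often named after Peierls. It is the tangent-line inequality for the Kempf–Ness function [8, 4]. Our limit-point step is the usual one for differentiating a maximum [5].

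**Positive-definite geometry and two-level factors.** The inequality in Lemma 3.2 is the exponential metric increasing property, and Proposition 4.1 is a case of Mostow's decomposition [2, 10]. Neither is new, and we prove both for completeness. The involution used for $2\times2$ factors is the real form of the two-qubit spin flip [11].

## 3. Spectral Bounds in Exponential Coordinates

Let $\mathbb S^d$ be the real symmetric $d\times d$ matrices, with $\langle X,Y\rangle=\operatorname{tr}(XY)$, and let $\mathbb S^d_{++}$ be the positive-definite ones. In this section $S\in\mathbb S^d_{++}$ and $X\in\mathbb S^d$ are arbitrary.

### 3.1. Condition number

Write $E_+$ and $E_-$ for the eigenspaces of the largest and smallest eigenvalues of $S$. The density matrices supported on them form the compact convex sets

$$
\mathcal D_\pm=\{Q\succeq0:\ \operatorname{tr}Q=1,\ \operatorname{range}Q\subseteq E_\pm\}.
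$$

Each element of $\mathcal D_\pm$ is a convex combination of matrices $uu^\top$ with $u\in E_\pm$ a unit vector. Hence

$$
h(X):=\max_{Q_\pm\in\mathcal D_\pm}\langle Q_--Q_+,X\rangle
=\max_{v\in E_-,\ \|v\|=1}v^\top Xv-\min_{u\in E_+,\ \|u\|=1}u^\top Xu.
\tag{3.1}
$$

**Lemma 3.1 (Tangent bound for the condition number).** *For every $t\ge0$,*

$$
\log\kappa(e^{-tX}S)\ \ge\ \log\kappa(S)+t\,h(X),
$$

*and the two sides differ by $o(t)$ as $t\downarrow0$.*

### 3.2. Distance

**Lemma 3.2 (Tangent bound for the distance).** *One has*

$$
\frac{\mathrm d}{\mathrm dt}\Big|_{t=0}d_{\mathrm{AI}}(S,e^{tX})^2=-2\langle\log S,X\rangle,
\qquad
d_{\mathrm{AI}}(S,e^X)\ge\|\log S-X\|_F.
$$

## 4. Kronecker Projection and Condition Optimality

### 4.1. Coordinates and projection

Set

$$
\mathcal K=\{B\otimes A:\ A\in\mathbb S^m_{++},\ B\in\mathbb S^n_{++}\},
\qquad
\mathcal L=\{I_n\otimes X+Y\otimes I_m:\ X\in\mathbb S^m,\ Y\in\mathbb S^n\}.
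$$

The partial traces, or marginals, of $M\in\mathbb S^{mn}$ are the symmetric matrices defined by

$$
\langle\operatorname{Tr}_BM,X\rangle=\langle M,I_n\otimes X\rangle,
\qquad
\langle\operatorname{Tr}_AM,Y\rangle=\langle M,Y\otimes I_m\rangle.
$$

Thus both marginals of $M$ vanish exactly when $M\perp\mathcal L$.

Since $e^{I\otimes X+Y\otimes I}=e^Y\otimes e^X$, the exponential maps $\mathcal L$ bijectively onto $\mathcal K$. For $P\in\mathcal K$, congruence by $P^{\pm1/2}$ acts factor by factor and preserves $\mathcal K$. So every $G\in\mathcal K$ has a unique expression $G=P^{1/2}e^XP^{1/2}$ with $X\in\mathcal L$.

Fix $H\in\mathbb S^{mn}_{++}$ and put $S=P^{-1/2}HP^{-1/2}$. Then $G^{-1}H$ is similar to $e^{-X}S$. Both objectives depend only on the eigenvalues of this matrix, so

$$
\kappa(G^{-1}H)=\kappa(e^{-X}S),
\qquad
d_{\mathrm{AI}}(H,G)=d_{\mathrm{AI}}(S,e^X).
\tag{4.1}
$$

**Proposition 4.1 (Nearest Kronecker matrix).** *The function $d_{\mathrm{AI}}(H,\cdot)$ has exactly one minimizer $P_{\mathcal K}(H)$ on $\mathcal K$. A matrix $P\in\mathcal K$ is this minimizer if and only if $\log(P^{-1/2}HP^{-1/2})\perp\mathcal L$.*

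### 4.2. The marginal criterion

Call $P\in\mathcal K$ *condition-optimal* if it minimizes $\kappa(G^{-1}H)$ over all $G\in\mathcal K$.

**Theorem 4.2 (Nearest versus best; [9, Theorem 5.10]).** *Take $P=P_{\mathcal K}(H)$, and form $E_\pm$ and $\mathcal D_\pm$ from $S=P^{-1/2}HP^{-1/2}$.*

*(a) The matrix $P$ is condition-optimal if and only if some $Q_+\in\mathcal D_+$ and $Q_-\in\mathcal D_-$ satisfy*

$$
\operatorname{Tr}_BQ_+=\operatorname{Tr}_BQ_-,
\qquad
\operatorname{Tr}_AQ_+=\operatorname{Tr}_AQ_-.
\tag{4.2}
$$

*When both extreme eigenvalues are simple, with unit eigenvectors $u_\pm$, the condition is (4.2) for $Q_\pm=u_\pm u_\pm^\top$.*

*(b) If the spectrum of $S$ consists of exactly two values, then (4.2) has a solution and $P$ is condition-optimal.*

*(c) Condition optimality can fail. For*

$$
A=\operatorname{diag}(1,-1),\qquad B=\operatorname{diag}(2,-\tfrac12,-\tfrac32),\qquad H=e^{B\otimes A},
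$$

*one has $P=I_6$ and $\log\kappa(H)=4$, while $G=I_3\otimes e^{A/4}$ gives $\log\kappa(G^{-1}H)=7/2$.*

Let $\Pi_{\mathcal L}$ be the orthogonal projection onto $\mathcal L$, and let $g$ be the element of least Frobenius norm in the compact convex set

$$
\mathcal G=\{\Pi_{\mathcal L}(Q_--Q_+):\ Q_\pm\in\mathcal D_\pm\}.
$$

**Corollary 4.3 (Exact descent slope; [9, Corollary 5.12]).** *The matrix $P$ is condition-optimal exactly when $g=0$. The curve $G_t=P^{1/2}e^{-tg}P^{1/2}$ lies in $\mathcal K$, and*

$$
\frac{\mathrm d}{\mathrm dt}\Big|_{t=0+}\log\kappa(G_t^{-1}H)=-\|g\|_F^2.
$$

**Corollary 4.4 (Smallest dimension of failure; [9, Corollary 5.11]).** *If $m=n=2$, then $P_{\mathcal K}(H)$ is condition-optimal for every $H$. The smallest value of $mn$ at which condition optimality can fail is therefore six.*

**Remark 4.5 (Check on the example).** In Theorem 4.2(c), $Q_--Q_+=-e_1e_1^\top\otimes A$. Hence $g=-\frac13I_3\otimes A$ and $\|g\|_F^2=\frac23$. Direct evaluation gives $\log\kappa(G_t^{-1}H)=4-\frac23t$ for $0\le t\le\frac34$, and $G_{3/4}$ is the competitor in (c).

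## 5. Discussion

The marginal criterion and the projection are logically independent. The proof of Theorem 4.2(a) uses only Lemma 3.1 and applies to every $P\in\mathcal K$. Nearness enters the remaining statements only through the relation $\log S\perp\mathcal L$.

Apart from the example and the $2\times2$ case, the argument needs only a family $\exp\mathcal L$, with $\mathcal L$ a subspace containing $I$, that is preserved by congruence with its own elements. It therefore also covers diagonal, block-diagonal, and multifactor Kronecker families, with (4.2) read as $Q_--Q_+\perp\mathcal L$. The results of [9] on general log-spectral objectives, penalties, and solvers are separate from its main theorem and are not treated here.

## Appendix A. Proofs of the Spectral Bounds and the Kronecker Results

**Proof of Lemma 3.1.** For a symmetric $Y$ and a unit vector $x$, Jensen's inequality in an orthonormal eigenbasis of $Y$ gives

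$$
x^\top e^Yx\ge e^{x^\top Yx}.
\tag{A.1}
$$

Let $\lambda=\lambda_{\max}(S)$. Let $u$ minimize $u^\top Xu$ over unit vectors of $E_+$, and call the minimum $a$. Let $\mu_t=\lambda_{\max}(e^{-tX}S)$, and choose a unit vector $w_t$ with $Sw_t=\mu_te^{tX}w_t$. Then

$$
\lambda e^{-ta}\ \le\ \lambda\,u^\top e^{-tX}u\ \le\ \mu_t
\ =\ \frac{w_t^\top Sw_t}{w_t^\top e^{tX}w_t}
\ \le\ \lambda e^{-t\,w_t^\top Xw_t}.
\tag{A.2}
$$

The first inequality is (A.1). For the second, multiply $\lambda uu^\top\preceq S$ on both sides by $e^{-tX/2}$ and compare largest eigenvalues. The last uses (A.1) and $w_t^\top Sw_t\le\lambda$. Taking logarithms,

$$
0\ \le\ \log\mu_t-(\log\lambda-ta)\ \le\ t\,(a-w_t^\top Xw_t).
$$

As $t\downarrow0$, (A.2) gives $\mu_t\to\lambda$. Every limit point $w$ of the unit vectors $w_t$ therefore satisfies $Sw=\lambda w$, and so $w^\top Xw\ge a$. Thus the middle expression is nonnegative and $o(t)$.

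Now apply the same conclusion to $(S^{-1},-X)$. The top eigenspace of $S^{-1}$ is $E_-$, and $\lambda_{\max}(e^{tX}S^{-1})=1/\lambda_{\min}(e^{-tX}S)$. Adding the two conclusions and using (3.1) proves the lemma. ∎

**Proof of Lemma 3.2.** Put $S_t=e^{-tX/2}Se^{-tX/2}$ and $L_t=\log S_t$, which are smooth in $t$. Let $f(t)=\|L_t\|_F^2=d_{\mathrm{AI}}(S,e^{tX})^2$. Differentiating $e^{L_t}=S_t$ by the standard formula for the derivative of the exponential gives

$$
\int_0^1e^{sL_t}\dot L_t\,e^{(1-s)L_t}\,\mathrm ds=-\tfrac12(XS_t+S_tX).
$$

Fix $t$ and use an orthonormal basis in which $L_t=\operatorname{diag}(\ell_i)$. Entrywise, the identity reads

$$
(\dot L_t)_{ij}=-c_{ij}X_{ij},
\qquad
c_{ij}=\frac{(e^{\ell_i}+e^{\ell_j})/2}{\int_0^1e^{s\ell_i+(1-s)\ell_j}\,\mathrm ds}.
$$

Here $c_{ii}=1$, and $c_{ij}\ge1$ by convexity of the scalar exponential. The first fact gives $f'(t)=2\langle L_t,\dot L_t\rangle=-2\langle L_t,X\rangle$ for every $t$. The second then gives $f''(t)=-2\langle\dot L_t,X\rangle\ge2\|X\|_F^2$. By Taylor's theorem,

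$$
f(1)\ge\|L_0\|_F^2-2\langle L_0,X\rangle+\|X\|_F^2=\|\log S-X\|_F^2.\qquad∎
$$

**Proof of Proposition 4.1.** By Lemma 3.2, the continuous function $X\mapsto d_{\mathrm{AI}}(H,e^X)$ on $\mathcal L$ tends to infinity with $\|X\|_F$. So a minimizer exists. At any minimizer $P$, (4.1) shows that the derivative in Lemma 3.2 vanishes for all $X\in\mathcal L$, that is, $\log S\perp\mathcal L$.

Conversely, let $P\in\mathcal K$ have $\log S\perp\mathcal L$. For $X\in\mathcal L$,

$$
d_{\mathrm{AI}}(H,P^{1/2}e^XP^{1/2})^2\ge\|\log S-X\|_F^2=d_{\mathrm{AI}}(H,P)^2+\|X\|_F^2.
$$

Hence $P$ is the only minimizer. ∎

**Proof of Theorem 4.2 and Corollary 4.3.** (a) Condition (4.2) is solvable exactly when $0\in\mathcal G$, that is, when $g=0$. For $X\in\mathcal L$ we have $h(X)=\max_{Z\in\mathcal G}\langle Z,X\rangle$.

If $g=0$, then $h\ge0$ on $\mathcal L$. Lemma 3.1 at $t=1$, together with (4.1), shows that $P$ is condition-optimal.

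In general, for $Z\in\mathcal G$ the function $\|g+s(Z-g)\|_F^2$ on $[0,1]$ is least at $s=0$. So $\langle Z,g\rangle\ge\|g\|_F^2$, with equality at $Z=g$. Hence $h(-g)=-\|g\|_F^2$, and Lemma 3.1 gives

$$
\log\kappa(G_t^{-1}H)=\log\kappa(P^{-1}H)-t\|g\|_F^2+o(t).
$$

If $g\ne0$, then $P$ is not condition-optimal. This proves the criterion and Corollary 4.3. For simple extreme eigenvalues, $\mathcal D_\pm=\{u_\pm u_\pm^\top\}$.

(b) Proposition 4.1 gives $\log S\perp\mathcal L$, and in particular $\operatorname{tr}\log S=0$. The two eigenvalues of $\log S$ thus have opposite signs. Its positive and negative parts $L_\pm\succeq0$ have ranges $E_\pm$ and a common trace $\tau>0$. Then $Q_\pm=L_\pm/\tau\in\mathcal D_\pm$ satisfy $Q_+-Q_-=(\log S)/\tau\perp\mathcal L$, which is (4.2).

(c) The marginals of $\log H=B\otimes A$ are $(\operatorname{tr}B)A=0$ and $(\operatorname{tr}A)B=0$. So $P=I_6$ by Proposition 4.1. The diagonal matrix $(I_3\otimes e^{sA})^{-1}H$ has log-eigenvalues

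$$
\pm(2-s),\qquad\pm(\tfrac12+s),\qquad\pm(\tfrac32+s).
$$

Their spread is $4$ at $s=0$ and $7/2$ at $s=1/4$. ∎

**Proof of Corollary 4.4.** Let

$$
J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad\Omega=J\otimes J,
$$

so that $\Omega^\top=\Omega$ and $\Omega^2=I$. The complement $\mathcal L^\perp\subset\mathbb S^4$ has dimension $10-5=5$. It is therefore spanned by $\Omega$ and the products $Y\otimes X$ of traceless $X,Y\in\mathbb S^2$. The traceless elements of $\mathcal L$ are the sums $I\otimes X+Y\otimes I$ of such matrices.

The matrix $J$ anticommutes with every traceless element of $\mathbb S^2$. Hence $\Omega$ commutes with $\mathcal L^\perp$ and anticommutes with every traceless $Z\in\mathcal L$.

Since $\log S\in\mathcal L^\perp$, the spaces $E_\pm$ are invariant under $\Omega$, so they contain unit eigenvectors $u_\pm$ of $\Omega$. For either one and any traceless $Z\in\mathcal L$,

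$$
u^\top Zu=(\Omega u)^\top Z(\Omega u)=-u^\top Zu,
$$

so $u^\top Zu=0$. Thus $u_-u_-^\top-u_+u_+^\top$ is orthogonal to these $Z$ and to $I$, hence to $\mathcal L$. Theorem 4.2(a) shows that $P$ is condition-optimal.

Every other pair with $mn<6$ has $m=1$ or $n=1$, and then $P=H$ is condition-optimal. Theorem 4.2(c) gives a failure with $mn=6$. ∎
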